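# Exact variable selection by unpenalized mutual information under a positive density condition

Claude

*Autonomous unpublished manuscript*

Explanatory variables are often chosen by maximizing a nearest neighbour estimate of their mutual information with a response. We give conditions under which this rule, used with the estimator of Evans (2008), needs no penalty or threshold. Suppose that $d$ candidates and an $n$-dimensional response have a positive density on the unit cube whose logarithm has uniformly bounded first and second derivatives in each coordinate. Suppose also that a fixed number $m\ge1$ of candidates are relevant, each with conditional information bounded away from zero. Given $N$ observations with $\log d=o(N^{1-2/(m+n+1)})$, the relevant set is, with probability tending to one, the unique maximizer among subsets of size up to a small multiple of $\log N$. If the response is first multiplied by a sufficiently small constant, it is the unique maximizer among all $2^d$ subsets. This order of $\log d$ is best possible for the rule. By contrast, for fixed $d$ with $d+n\ge5$, the estimator of Kraskov *et al.* (2004) asymptotically selects every candidate, both for some densities in the same class and for every non-degenerate Gaussian law in which the response depends on the candidates.

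**Keywords:** mutual information; nearest neighbour analysis; variable selection; high-dimensional statistics

## 1. Introduction

Let $X$ be a vector of $d$ candidate variables and $Y\in\mathbb R^n$ a response. The value of a subset $S$ of the candidates is measured by the mutual information

$$I(X_S,Y)=H(Y)-H(Y\mid X_S),\tag{1.1}$$

where $H$ is differential entropy. To search the $2^d$ subsets for large values of (1.1), Evans (2008) proposed a fast estimator $\hat I_{\rm V}$ based on the volumes of nearest neighbour balls. He expected a second stage to be needed to remove redundant variables. He also accepted a larger error than that of the estimator $\hat I_{\rm P}$ of Kraskov *et al.* (2004) as the price of speed. In this paper, we ask what such a search finds.

Consistency of the estimator does not settle this question. Every superset of the relevant set has the same mutual information, so the choice among them is made entirely by estimation error. We prove three results.

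1. For smooth positive densities on a cube, with a fixed number $m\ge1$ of relevant variables that are not too weak, the maximizer of $\hat I_{\rm V}$ is asymptotically the relevant set when $\log d=o(N^{1-2/(m+n+1)})$ (theorem 3.2). The search may cover all subsets of size up to a small multiple of $\log N$, or all $2^d$ subsets if the response is scaled down sufficiently. The irrelevant variables may depend on the relevant ones and on each other.
2. If $\log d$ is of larger order, the rule fails even when the irrelevant variables are independent noise (theorem 3.5).
3. For fixed $d$ with $d+n\ge5$, the maximizer of $\hat I_{\rm P}$ is asymptotically the set of all candidates. This holds for some densities in the same class, and for all non-degenerate Gaussian laws with $X$ and $Y$ dependent (theorem 4.1).

Thus the extra bias of $\hat I_{\rm V}$ performs the second stage automatically.

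Selection by nearest neighbour mutual information is widely used (François *et al.* 2007), but stopping at the largest estimate has been regarded as lacking theoretical justification (Verleysen *et al.* 2009). The closest guarantees are those of Azadkia & Chatterjee (2021) and Huang *et al.* (2022). Their nearest neighbour procedures return a sufficient set in high dimensions, but are not shown to exclude irrelevant variables. Eirola *et al.* (2014) show that the expectation of the delta test favours the correct subset when the inputs are independent.

The idea that an unpenalized criterion can discard variables also appears in the work of Hall *et al.* (2004) on cross-validation, for independent irrelevant variables, and of Jordan *et al.* (2021) on kernel criteria. In regression, procedures with a tuned threshold can tolerate $\log d$ of order $N$ (Comminges & Dalalyan 2012). We know of no earlier exact recovery theorem for the maximizer of $\hat I_{\rm V}$ or $\hat I_{\rm P}$, even for fixed $d$.

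That boundaries bias nearest neighbour statistics is known in fixed dimension (Liitiäinen *et al.* 2010; Gao *et al.* 2018). Here we need the sign of a difference of two such biases, uniformly in dimensions of order $\log N$. We also need a concentration inequality with no logarithmic loss.

## 2. Estimation

Distances are measured in the $\ell^\infty$ norm, $\mathcal E$ denotes expectation, $\psi$ is the digamma function and $\log_+=\max(\log,0)$. The neighbour index $k$ is fixed. The sample consists of $N$ independent observations.

### (*a*) *The positive density condition*

**Definition 2.1.** For $L\ge1$, let $\mathcal F_L$ be the class of positive $C^2$ densities $\phi$ on a closed unit cube, of any dimension, such that

$$|\partial_j\phi|\le L\phi\quad\text{and}\quad|\partial_j^2\phi|\le L^2\phi\quad\text{for every coordinate } j.\tag{2.1}$$

Every positive $C^2$ density on a cube belongs to some $\mathcal F_L$. A density proportional to $\exp(\sum J_{jl}x_jx_l)$, with $J$ symmetric, belongs to $\mathcal F_L$ with $L$ determined by the largest absolute row sum of $J$, whatever the dimension.

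The inequalities (2.1) are preserved when the other coordinates are integrated over any set. Hence marginals remain in $\mathcal F_L$. The conditional density of one coordinate, given some others or an event determined by them, lies between $e^{-L}$ and $e^L$. Every $D$-dimensional marginal therefore lies between $e^{-LD}$ and $e^{LD}$.

Let $(X,Y)$ have a density in $\mathcal F_L$. The *relevant set* $S_0$ consists of those $j$ for which $\phi(y\mid x)$ depends on $x_j$. Put

$$m=|S_0|,\qquad H_S=H(Y\mid X_S),\qquad H_*=H(Y\mid X),\qquad \gamma=\min_{S\not\supseteq S_0}(H_S-H_*).$$

We assume that $m\ge1$. Then $\gamma>0$, $H_S=H_*$ whenever $S\supseteq S_0$, and $-nL\le H_*\le H(Y)\le0$.

### (*b*) *Nearest neighbours*

For distinct points $z_i\in\mathbb R^D$, let $r_i$ be the distance from $z_i$ to its $k$th nearest neighbour, and put

$$v_i=N(2r_i)^D,\qquad T=\sum_i\log v_i.\tag{2.2}$$

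In a sample of size $N$ from a density, the probability measure $U$ of the ball of radius $r_i$ about $z_i$ has, given its centre, the beta distribution with parameters $k$ and $N-k$. In particular, $\mathcal EU=k/N$ and $\mathcal E\log U=\psi(k)-\psi(N)$.

The first part of the next lemma is the cone argument of Stone (1977).

**Lemma 2.2.** *Consider a set of at least $k+1$ and at most $N$ distinct points.*

(i) *No point of $\mathbb R^D$ lies in more than $k2^D$ of the open balls $B(z_i,r_i)$.*

(ii) *Suppose that the points lie in $[0,1]^D$. Insert a random point of $[0,1]^D$ with density at most $b$, and let $v$ be its value in (2.2). Then $T$ changes by $\log_+v-\Xi$, where $\Xi\ge\log_+(1/v)$ and*

$$P(\Xi>k2^{D+1}t)\le2k4^Db\,e^{-t}\quad\text{for all } t>0.\tag{2.3}$$

*Proof.* Suppose that $k+1$ balls containing $w$ have their centres in one closed orthant at $w$. The centre $z_i$ furthest from $w$ then has the other $k$ within distance $\|z_i-w\|<r_i$, which is impossible. This proves (i).

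In (ii), each ball meets the cube in volume at least $r_i^D$, so (i) gives $\sum(2r_i)^D\le k4^D$. Let $Z$ be the new point and $\tilde r_i\le r_i$ the new radii. Then

$$\Xi=\log_+(1/v)+\sum_iD\log(r_i/\tilde r_i).$$

By (i), at most $k2^{D+1}$ of these terms are non-zero. Moreover, $\tilde r_i<r_i$ implies that $\tilde r_i\ge\|Z-z_i\|$. A term can therefore exceed $t$ only if, for some $i$, the point $Z$ lies in the cube about $z_i$ of volume $e^{-t}/N$ or in that of volume $e^{-t}(2r_i)^D$. These cubes have total volume at most $(1+k4^D)e^{-t}$. ■

### (*c*) *Entropy estimation*

The estimator of Kozachenko & Leonenko (1987) is

$$\hat H=\psi(N)-\psi(k)+\frac1N\sum_{i=1}^N\log\big((2r_i)^D\big).\tag{2.4}$$

We use the following inequality of McDiarmid (1989). If a function of at most $N$ independent variables changes by at most $a$ when any one of them is altered, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Na^2))$.

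**Lemma 2.3.** *Let $B\ge2^D$. Suppose that a density $f$ supported in $[0,1]^D$ is at most $B$, and that every ball of radius $r\le1$ centred in its support has probability at least $(2r)^D/B$. There are $c>0$ and $N_0$, depending only on $k$, such that*

$$P(|\hat H-\mathcal E\hat H|>\epsilon)\le3\exp(-cN\epsilon^2/B^4)\quad\text{for } N\ge N_0,\ \ 0<\epsilon\le(\log N)^{-4}.$$

*Proof.* Constants in this proof depend only on $k$. Let $\mathcal G_l$ be the $\sigma$-field generated by the first $l$ observations. Let $W_l=\log_+v_l-\Xi_l$ be the change in $T$ when the $l$th observation is inserted among all the others. The Doob martingale of $T$ has differences

$$M_l=\mathcal E(W_l\mid\mathcal G_l)-\mathcal E(W_l\mid\mathcal G_{l-1}).$$

By Jensen's inequality and the bound $e^x\le1+x+x^2e^{|x|}$,

$$\log\mathcal E(e^{\lambda M_l}\mid\mathcal G_{l-1})\le\lambda^2\,\mathcal E(W_l^2e^{|\lambda W_l|}\mid\mathcal G_{l-1}).$$

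Now $|W_l|\le\max(\log_+v_l,\Xi_l)$ and $\log_+v_l\le\log(NB)$. By (2.3), given the other observations, $\Xi_l$ is stochastically smaller than $CB^2(1+\xi)$, where $\xi$ is a standard exponential variable. Put $\Lambda=\log^2(NB)$, so that $\log_+^2v_l\le\min(v_l,\Lambda)$. For $|\lambda|\le c/(B^2\log N)$, we obtain

$$\log\mathcal E(e^{\lambda M_l}\mid\mathcal G_{l-1})\le C\lambda^2\big\{B^4+\mathcal E(\min(v_l,\Lambda)\mid\mathcal G_{l-1})\big\}.\tag{2.5}$$

Let $h=\lfloor N/2\rfloor$. For $l\le h$, we bound $v_l$ by using only the last $h$ observations as neighbours. The last expectation in (2.5) is then at most $NBk/(h+1)\le2kB$.

For $l>h$, we use the first $h$ observations instead. If $\tilde v(z)$ is the resulting value of $v$ at $z$, the expectation is at most

$$J=\int\min(\tilde v(z),\Lambda)f(z)\,dz,\qquad\text{and}\qquad\mathcal EJ\le2kB.$$

Moving one observation alters the integrand only on two cubes of volume $\Lambda/N$, so it alters $J$ by at most $2B\Lambda^2/N$. By McDiarmid's inequality, the event $G=\{J\le2kB+B^4\}$ fails with probability at most

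$$\exp(-NB^6/(2\Lambda^4))\le\exp(-cN/\log^8N).$$

Since $G\in\mathcal G_h$, iterating (2.5) gives $\mathcal E(1_Ge^{\lambda(T-\mathcal ET)})\le\exp(CNB^4\lambda^2)$. The lemma follows from Markov's inequality with $\lambda=\pm c\epsilon/B^4$. ■

### (*d*) *Mutual information estimation*

Fix $\eta\in(0,1]$. Multiplying $Y$ by $\eta$ changes its units but not the mutual information. The estimator of Evans (2008), applied to $(X_S,\eta Y)$, is

$$\hat I_{\rm V}(S)=\hat H(X_S)+\hat H(\eta Y)-\hat H(X_S,\eta Y),\qquad\hat I_{\rm V}(\emptyset)=0.$$

Let $s=|S|$, and let $r_i\ge r_i'$ be the $k$th nearest neighbour distances in the samples of $(X_S,\eta Y)$ and $X_S$, respectively. Then $\hat I_{\rm V}(S)=\hat H(Y)-\hat H_S$, where $\hat H_\emptyset=\hat H(Y)$ and otherwise

$$\hat H_S=\frac1N\sum_{i=1}^N\Big(s\log\frac{r_i}{r_i'}+n\log\frac{2r_i}\eta\Big).\tag{2.6}$$

Maximizing $\hat I_{\rm V}(S)$ is therefore the same as minimizing $\hat H_S$. Lemma 2.3 applies to both samples with $B=(2e^L)^{s+n}\eta^{-n}$.

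For the first estimator of Kraskov *et al.* (2004), we take $\eta=1$. Let $n_x(i)$ and $n_y(i)$ count the other observations at distance strictly less than $r_i$ from the $i$th, in the $X_S$ and $Y$ coordinates respectively. Then

$$\hat I_{\rm P}(S)=\psi(k)+\psi(N)-\frac1N\sum_{i=1}^N\big\{\psi(n_x(i)+1)+\psi(n_y(i)+1)\big\},\qquad\hat I_{\rm P}(\emptyset)=0.\tag{2.7}$$

## 3. Estimating volumes selects the relevant variables

In this section, $(X,Y)$ has a density in $\mathcal F_L$. The parameters $L,k,m,n,\eta$ are fixed, while $d$ and the density may vary with $N$. The positive constants $c,C$, those implied by $\asymp$, and the meaning of 'large $N$' depend only on the fixed parameters. We write

$$\rho_s=N^{-1/(s+n)}.$$

### (*a*) *The bias acts as a penalty*

**Lemma 3.1.** *There is a constant $\rho_*\in(0,1)$, depending only on $L$, such that the following hold for large $N$ and every set $S$ of size $s$.*

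(i) $|\mathcal E\hat H_S-H_S|\le C(s+n)\rho_s$.

(ii) *If $s\ge1$ and $\rho_s\le\rho_*$, then $\mathcal E\hat H_S-H_S\ge c\rho_s$.*

*Proof.* Put $D=s+n$, and write $f$ for the density of $(X_S,Y)$ and for its marginal and conditional densities. For a centre $(x,y)$, let

$$\omega(u,w)=P(\|X_S-x\|\le u,\ \|Y-y\|\le w),\qquad\omega_x(u)=P(\|X_S-x\|\le u),$$

$$A(u,w)=\log\frac{\omega(u,w)}{(2u)^s(2w)^nf(x,y)},\qquad A_x(u)=\log\frac{\omega_x(u)}{(2u)^sf(x)}.$$

Draw the centre from $f$, and let $U$ be an independent beta variable as in §2*b*. Define $r'\le r\le1$ by $\omega(r,r/\eta)=U=\omega_x(r')$. These radii have the same marginal laws as $r_i'$ and $r_i$, so (2.6) gives

$$\mathcal E\hat H_S-H_S=\mathcal E\{A_x(r')-A(r,r/\eta)\}.\tag{3.1}$$

If $S$ is empty, the term $A_x$ is absent. With $\tau=U^{1/D}$, the bounds on $f$ give

$$\tfrac12\eta e^{-L}\tau\le r\le e^L\tau.\tag{3.2}$$

Let $t_j\in[0,\frac12]$ be the distance from the $j$th coordinate of the centre to $\{0,1\}$. Given any other coordinates, its density lies between $2e^{-L}$ and $2e^L$. In the definition of $A$, allow each coordinate its own radius $u_j\le1/\eta$. Then

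$$|A|\le\sum_j\big(Lu_j+\log(2/\eta)\,1\{t_j<u_j\}\big)\le CD,\tag{3.3}$$

and likewise for $A_x$. Since $\mathcal E\tau\le(k/N)^{1/D}$, part (i) follows from (3.1)–(3.3).

*The effect of one radius.* Fix all the radii except $u=u_j\le\frac12$, and write $t=t_j$. By reflection, suppose that the $j$th coordinate of the centre equals $t$. Let $g$ be the average of $f$ over the other sides of the box, so that $g$ satisfies (2.1). Let $\bar g(u)$ be its average over $[t-u,t+u]\cap[0,1]$.

For $u<t$,

$$|\bar g'(u)|=\Big|\frac12\int_0^1p\,\{g'(t+up)-g'(t-up)\}\,dp\Big|\le L^2u\,\bar g(u).$$

For $u>t$, we have $\bar g(u)=\int_0^1g((t+u)p)\,dp$, so $|\bar g'(u)|\le L\bar g(u)$. In this case the fraction of the interval lying in $[0,1]$ is $(u+t)/(2u)$. Hence

$$\Big|\frac{\partial A}{\partial u_j}+\frac{t\,1\{t<u\}}{u(u+t)}\Big|\le L\,1\{t<u\}+L^2u,$$

and the same holds for $A_x$. We record two consequences:

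$$-\frac{\partial A}{\partial u_j}\ge F(t,u):=\Big(\frac t{u(u+t)}-L\Big)1\{t<u\}-L^2u,\tag{3.4}$$

$$\frac s4\le\frac{d\log\omega_x(u)}{d\log u}\le2s\quad\text{for } u\le\frac1{5L}.\tag{3.5}$$

*Decomposition.* Write the quantity in braces in (3.1) as $\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=A_x(r')-A(r',r'/\eta),\quad\Delta_2=A(r',r'/\eta)-A(r',r/\eta),\quad\Delta_3=A(r',r/\eta)-A(r,r/\eta).$$

The radius $r'$ depends on $x$ and $U$ but not on $y$. Let $Y'$ have the law of $Y$ given $\|X_S-x\|\le r'$, let $\xi$ be independent and uniform on $[-1,1]^n$, and let $q$ be the density of $Y'+(r'/\eta)\xi$. Then $\Delta_1=\log(f(y\mid x)/q(y))$. By Jensen's inequality,

$$\mathcal E(\Delta_1\mid x,U)\ge-\log\int_{[0,1]^n}q\ge P\big(Y_1'+(r'/\eta)\xi_1<0\big)\ge\tfrac14e^{-L}r'.\tag{3.6}$$

We treat $\Delta_2$ and $\Delta_3$ in two cases, separated by a small constant $\tau_0$ that depends on the fixed parameters.

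*Case 1: $\rho_s\le\tau_0^2$.* The event $\tau>\tau_0$ implies that $U>N^{-1/2}$, which has probability at most $Ce^{-\sqrt N/2}$. By (3.3), and since $D\le C\log N$, its contribution to (3.1) is $o(\rho_s)$.

Condition on a value of $U$ with $\tau\le\tau_0$. By (3.2),

$$\log\frac{\omega_x(r)}{\omega_x(r')}=\log\frac{\omega_x(r)}{\omega(r,r/\eta)}=n\log(1/\tau)+\mathcal O(1).$$

For small $\tau_0$, it follows from (3.5) that $\log(r/r')\asymp s^{-1}\log(1/\tau)$. Therefore

$$r-r'\asymp\delta:=\tau\min\{1,s^{-1}\log(1/\tau)\},$$

where $\delta$ does not depend on the centre. By (3.4),

$$\Delta_2+\Delta_3\ge\sum_j\int_{a_jr'}^{a_jr}F(t_j,u)\,du,$$

with $a_j=1$ for the coordinates of $X_S$ and $a_j=1/\eta$ for those of $Y$. Keep the positive term of $F$ only for $u\ge a_jr/2$, which is at least half of the range of integration. By (3.2), the $j$th integral is at least

$$c\delta\,t_j\tau^{-2}1\{t_j<c\tau\}-C\delta\big(1\{t_j<C\tau\}+\tau\big).$$

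Its expectation is at least $\delta(c'-C'\tau)$, which exceeds $c'\delta/2$ if $\tau_0$ is small. Together with (3.6), this gives

$$\mathcal E(\Delta_1+\Delta_2+\Delta_3\mid U)\ge c\,\mathcal E(r'+\delta\mid U)\ge c''\tau.$$

Finally, $P(U\ge1/N)\ge(1-1/N)^{N-1}\ge1/e$, and $\tau\ge\rho_s$ on this event. This proves (ii) in case 1.

*Case 2: $\tau_0^2<\rho_s\le\rho_*$.* Here $s\asymp\log N$. By (3.3), we may ignore events of probability $\mathcal O(e^{-cs})$ at a cost of $o(1)$. We may thus assume that $2^{-D}\le NU\le2^D$.

Put $\rho=\rho_s$ and $b=5e^L$. From (3.2) and the bound $r'\ge\frac12e^{-L}U^{1/s}$, we have $\rho/b\le r'\le r\le b\rho$ for large $N$. Throughout this range of $u$,

$$F(t,u)\ge F_*(t):=\frac{t\,1\{t<\rho/b\}}{2b^2\rho^2}-L\,1\{t<b\rho\}-L^2b\rho.$$

Given the preceding coordinates, $F_*(t_j)$ has mean at least

$$\tfrac12e^{-L}b^{-4}-(2Le^L+L^2)b\rho.$$

Choose $\rho_*$, depending only on $L$, so that this is at least $\frac14e^{-L}b^{-4}$ and $b\rho_*\le1/(5L)$. The function $F_*$ is bounded because $\rho>\tau_0^2$. By Azuma's inequality, $\sum_{j\in S}F_*(t_j)\ge0$ except with probability $e^{-cs}$. When this holds, $\Delta_3\ge0$ by (3.4).

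Next, $\omega_x(r)/\omega_x(r')=\omega_x(r)/\omega(r,r/\eta)\le C$, so (3.5) gives $r-r'\le C/s$. The density of $Y'$ is bounded above and below, and $r'\ge c$. Hence $\Delta_2\ge-C(r-r')=-o(1)$. By (3.6), the bias is at least $c\rho-o(1)$, which completes the proof. ■

### (*b*) *Exact selection*

**Theorem 3.2.** *There are constants $\kappa,\eta_0>0$, depending only on $L$, $m$ and $n$, with the following property. Let $(X,Y)$ have a density in $\mathcal F_L$ with $m\ge1$ relevant variables, and suppose that*

$$\log d=o\big(N^{1-2/(m+n+1)}\big)\quad\text{and}\quad N^{-1/(m+n)}+\sqrt{\frac{\log 2d}N}=o(\gamma).\tag{3.7}$$

*Then, with probability tending to one as $N\to\infty$:*

(i) *for any fixed $\eta\in(0,1]$, the set $S_0$ is the unique maximizer of $\hat I_{\rm V}$ among sets of size at most $\kappa\log N$;*

(ii) *for any fixed $\eta\le\eta_0$, it is the unique maximizer among all $2^d$ sets.*

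*Proof.* By (3.7), we can choose $\epsilon$ with

$$\sqrt{\log(2d)/N}=o(\epsilon),\qquad\epsilon=o(\min(\gamma,\rho_{m+1})).$$

Put $\epsilon'=N^{-1/(m+n+3/2)}$. Then $\epsilon'=o(\rho_{m+2})$ and $(\epsilon')^2=N^\alpha\rho_{m+1}^2$ for some $\alpha=\alpha(m,n)>0$. Let $K=\lfloor\kappa\log N\rfloor$, where $\kappa$ is so small that

$$(2e^L)^{4K}\le N^{\alpha/2}\quad\text{and}\quad e^{-1/\kappa}<\rho_*.$$

Lemma 3.1(ii) then applies to all $1\le s\le K$ when $N$ is large.

Let $G$ be the event that $\hat H(X_S)$ and $\hat H(X_S,\eta Y)$ are within $\epsilon/2$ of their means for all $|S|\le m+1$, and within $\epsilon'/2$ for all $m+2\le|S|\le K$. By lemma 2.3,

$$P(G^c)\le6(2d)^{m+1}\exp(-cN\epsilon^2)+6(2d)^K\exp(-cN^{1+\alpha/2}\rho_{m+1}^2).$$

This tends to zero because $\log 2d=o(N\rho_{m+1}^2)$. On $G$, lemma 3.1 gives

$$\begin{aligned}\hat H_{S_0}&\le H_*+C\rho_m+\epsilon,\\ \hat H_S&\ge H_*+\gamma-C\rho_m-\epsilon&&\text{if } |S|\le m,\ S\ne S_0,\\ \hat H_S&\ge H_*+c\rho_{|S|}&&\text{if } m<|S|\le K.\end{aligned}\tag{3.8}$$

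Since $\rho_m+\epsilon$ is both $o(\gamma)$ and $o(\rho_{m+1})$, part (i) follows.

For (ii), let $|S|>K$, and choose $S'\subset S$ of size $K$. Let $r_i''$ be the $k$th nearest neighbour distances for $X_{S'}$, so that $r_i\ge r_i'\ge r_i''$. The density of $X_{S'}$ is at most $e^{LK}$, and hence $\mathcal E\hat H(X_{S'})\ge-LK$. On $G$, it follows from (2.4) that

$$\frac1N\sum_i\log2r_i''=\frac{\hat H(X_{S'})+\psi(k)-\psi(N)}K\ge-L-\frac1\kappa-o(1),$$

uniformly in $S'$. Take $\eta_0=\exp(-L-1/\kappa-2)$. By (2.6), for large $N$,

$$\hat H_S\ge\frac nN\sum_i\log\frac{2r_i''}\eta\ge1$$

simultaneously for all $|S|>K$. Because $\hat H_{S_0}\le H_*+o(1)$ and $H_*\le0$, this completes the proof. ■

**Corollary 3.3.** *Let $d$ be fixed, let $\eta=1$, and let $X$ and $Y$ be dependent, with a positive $C^2$ joint density on a cube. Then $S_0$ uniquely maximizes $\hat I_{\rm V}$ over all subsets with probability tending to one.*

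*For a positive $C^2$ density on $\mathbb R^{d+n}$, the same is true after discarding the observations outside a sufficiently large fixed cube. For a Gaussian density, any cube will do.*

*Proof.* Translations and a common change of scale leave $\hat I_{\rm V}$ unchanged. The first claim is therefore theorem 3.2(i), since $\kappa\log N\ge d$ eventually.

For the rest, note that $j\in S_0$ exactly when some mixed derivative $\partial^2\log\phi/\partial x_j\partial y_l$ is not identically zero. Restriction to a large enough cube preserves this property. For a Gaussian density, these derivatives are constant. ■

An exhaustive search can be avoided under a further condition, analogous to that of Azadkia & Chatterjee (2021). By *stepwise search* we mean the following rule. Starting from the empty set, make the best single addition for as long as this increases $\hat I_{\rm V}$. Then make the best single deletion for as long as this increases $\hat I_{\rm V}$.

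**Corollary 3.4.** *Assume the hypotheses of theorem 3.2. Suppose also that, for some fixed $\gamma_0>0$, every $S\not\supseteq S_0$ admits a $j$ with $H_{S\cup\{j\}}\le H_S-\gamma_0$. Then, with probability tending to one, stepwise search returns exactly $S_0$ in time $\mathcal O(dN\log N)$.*

*Proof.* We work on the event $G$, where $\hat H_S=H_S+o(1)$ uniformly over sets of bounded size. Until $S\supseteq S_0$, the best addition is accepted and reduces $H_S$ by at least $\gamma_0/2$. There are at most $2nL/\gamma_0$ such steps.

For $S\supseteq S_0$ of bounded size $s$, lemma 3.1(i) gives $\hat H_S\le H_*+o(\rho_{s+1})$. By (3.8), $\hat H_{S\cup\{j\}}>\hat H_S$ for every $j\notin S$. Thus the additions stop, and every deletion of an irrelevant variable is an improvement. Deleting a relevant variable raises $\hat H_S$ by at least $\gamma_0-o(1)$. The search therefore ends at $S_0$.

It uses $\mathcal O(d)$ evaluations in bounded dimension, and each takes time $\mathcal O(N\log N)$ (Vaidya 1989). ■

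### (*c*) *The bound on the number of candidates is sharp*

**Theorem 3.5.** *Let $(X_{S_0},Y)$ have any fixed density in $\mathcal F_L$, with $m\ge1$. Let the other $d-m$ candidates be uniform on $[0,1]$, independent of each other and of $(X_{S_0},Y)$. If*

$$\frac{\log d}{N^{1-2/(m+n+1)}}\to\infty,$$

*then, with probability tending to one, $\hat I_{\rm V}(S_0\cup\{j\})>\hat I_{\rm V}(S_0)$ for some $j\notin S_0$.*

*Proof.* Put $D=m+n+1$, $\rho=N^{-1/D}$ and $V=(X_{S_0},Y)$. Let $W$ be one noise variable, and let $P$ be the law of the sample of $(V,W)$. Write $\hat H^+$ for (2.6) computed from $S_0$ together with $W$, and let

$$E=\{\hat H^+\le H_*-\rho\}.$$

By lemmas 2.3 and 3.1(i), $(\hat H_{S_0}-H_*)/\rho\to0$ in probability. It is enough to show that $E$ occurs for some noise variable. We do this by a change of measure.

Fix a small $\theta>0$; the constants below do not depend on it. Divide $[0,1]^D$ into $q^D$ equal cells, where $q=\lceil(N/\theta)^{1/D}\rceil$. Call a cell *full* if it contains at least $k$ of the first $h=\lfloor N/2\rfloor$ observations. Each cell is full with probability $\asymp\theta^k$.

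The indicators of these events are negatively associated, so Chernoff's bounds apply to their sums (Dubhashi & Ranjan 1998). Hence, except with probability $2q^D\exp(-c\theta^kq)=o(1)$, both of the following hold.

- Among the $q$ cells with any given $V$ coordinates, a fraction at least $c\theta^k$ are full.
- Among the $q^n$ cells with any given $(X_{S_0},W)$ coordinates, a fraction at most $C\theta^k$ are full.

When they hold, let $g(\cdot\mid v)$ be the uniform density on those $w$ for which $(v,w)$ lies in a full cell. Otherwise, let $g=1$. In either case, $g\le C\theta^{-k}$.

Define a law $Q$ as follows. Draw the sample from $P$, mark each observation $i>h$ independently with probability $\rho$, and redraw each marked $W_i$ from $g(\cdot\mid V_i)$. The vector $\mathbf V=(V_1,\dots,V_N)$ has the same law under $Q$ as under $P$. Moreover,

$$\mathcal E_P\Big(\frac{dQ}{dP}\Big)^2=\mathcal E_P\prod_{i>h}\big\{1+\rho(g(W_i\mid V_i)-1)\big\}^2\le e^\Lambda,\qquad\Lambda=C\theta^{-k}N\rho^2.\tag{3.9}$$

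We next show that $Q(E)$ is close to one. The number $M$ of marks lies between $N\rho/3$ and $N\rho$ with probability tending to one. Given the marks, the unmarked observations form an ordinary sample of size $N-M$. By lemmas 2.3 and 3.1(i), their value of (2.6) is at most $H_*+C\rho$ with probability tending to one.

Suppose that the two conditions above hold, and insert the marked observations one at a time. Each lies in a full cell, so by lemma 2.2 it changes the joint statistic $T$ by an amount no greater than $\log(2^D\theta)$. By the same two conditions, its $(X_{S_0},W)$ coordinates have conditional density at most $C$. It therefore changes the marginal statistic $T$ by at least $-\Xi_i$, where $\Xi_i\ge0$ has conditional mean at most $C$.

Now $N\hat H^+$ is the joint statistic, minus the marginal statistic, minus $Nn\log\eta$. Hence

$$N\hat H^+\le NH_*+CN\rho+M(C+\log\theta)+\sum_{i\ \rm marked}\Xi_i.$$

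By Markov's inequality, the last sum is at most $\frac12M\log(1/\theta)$, except with probability $C/\log(1/\theta)$. For small $\theta$, it follows that

$$Q(E)\ge1-C/\log(1/\theta)-o(1).\tag{3.10}$$

Let $p(\mathbf V)=P(E\mid\mathbf V)$. Since $D\ge3$, we have $\Lambda\to\infty$. By (3.9) and the Cauchy–Schwarz inequality,

$$Q\big(E\cap\{p(\mathbf V)\le e^{-2\Lambda}\}\big)\le e^{-\Lambda/2}\to0.$$

Thus $p(\mathbf V)>e^{-2\Lambda}$ with probability at least $Q(E)-o(1)$, under either law.

Given $\mathbf V$, the $d-m$ noise variables provide independent trials of $E$, and $(d-m)e^{-2\Lambda}\to\infty$ by hypothesis. Some trial therefore succeeds with probability at least $Q(E)-o(1)$. The result follows from (3.10) on letting first $N\to\infty$ and then $\theta\to0$. ■

## 4. Estimating probability measures can select every variable

In the examples below, the boundary term that drives theorem 3.2 is absent from the bias of $\hat I_{\rm P}$. What remains is a curvature term, of the kind found for entropy by Delattre & Fournier (2017) and Berrett *et al.* (2019). This term rewards additional variables.

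**Theorem 4.1.** *Let $d$ and $n$ be fixed, with $d+n\ge5$. Suppose that either*

(a) *$(X,Y)$ is a non-degenerate Gaussian vector, and $X$ and $Y$ are dependent; or*

(b) *$(X,Y)$ has density $1+g(x_1)g(y_1)$ on the unit cube, where $g\not\equiv0$ is infinitely differentiable with compact support in $(0,1)$, $|g|<1$ and $\int g=0$.*

*Then, with probability tending to one, the unique maximizer of $\hat I_{\rm P}$ is $\{1,\dots,d\}$.*

In case (b), only the first candidate is relevant, and $\hat I_{\rm V}$ selects it alone by corollary 3.3.

*Proof.* Fix a non-empty set $S$, and put $D=|S|+n$. Let $\phi_z,\phi_x,\phi_y$ be the densities of $(X_S,Y)$, $X_S$ and $Y$. Constants may now depend on the law. Condition on one observation being $z=(x,y)$. Let $\omega_z(r),\omega_x(r),\omega_y(r)$ be the probability measures of the corresponding balls, and let $R\le R'$ be the distances from $z$ to its $k$th and $(k+1)$th nearest neighbours.

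*The marginal counts.* Define

$$p(r)=\omega_z(r)/\omega_x(r),\qquad p^*(r)=P\big(\|Y-y\|\le r\bigm|\|X_S-x\|=r\big).$$

Rank the other $N-1$ observations by their distance from $x$. Then $\psi(N)-\psi(n_x+1)$ is the sum of the reciprocal ranks of those at distance at least $R$.

The distance of rank $l$ has distribution $l\pi_l(r)\,d\log\omega_x(r)$, where $\pi_l(r)=P(\mathrm{Bin}(N-1,\omega_x(r))=l)$. Given that this distance is $r$, it is at least $R$ exactly when at least $k$ of the first $l$ observations lie within $r$ of $y$. Hence

$$\psi(N)-\mathcal E\psi(n_x+1)=\int\sum_{l\ge1}\pi_l\,P\big(\mathrm{Bin}(l-1,p)+\mathrm{Bin}(1,p^*)\ge k\big)\,d\log\omega_x,$$

where the two binomial variables are independent.

If $p^*$ is replaced by $p$, the sum becomes $P(R\le r)$, and the integral becomes $-\mathcal E\log\omega_x(R)$. The replacement changes the sum by at most

$$|p^*-p|\sum_{l\ge1}\pi_l\,P(\mathrm{Bin}(l-1,p)=k-1)\le|p^*-p|\,P(R'>r).$$

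Therefore

$$\big|\mathcal E\psi(n_x+1)-\psi(N)-\mathcal E\log\omega_x(R)\big|\le\mathcal E\int_0^{R'}|p^*-p|\,d\log\omega_x.\tag{4.1}$$

The same holds with $x$ and $y$ interchanged.

*Local expansions.* In case (a), take the mean to be zero and put $\chi=1+\|z\|$. In case (b), put $\chi=1$. Let $r_0=c/\chi$ with $c$ small, and define

$$\Phi(z)=\frac{\nabla^2\phi_z}{\phi_z}-\frac{\nabla^2\phi_x}{\phi_x}-\frac{\nabla^2\phi_y}{\phi_y}=\mathcal O(\chi^2).$$

For $r\le r_0$, we have

$$\log\frac{\omega_z(r)}{\omega_x(r)\omega_y(r)}=\log\frac{\phi_z}{\phi_x\phi_y}+\frac{r^2}6\Phi(z)+\mathcal O(\chi^3r^3),\tag{4.2}$$

$$|p^*-p|\le C\chi^2r^3,\qquad\frac{d\log\omega_x}{d\log r}\le C,\qquad\omega_z(r)\ge c\phi_z(z)r^D,\tag{4.3}$$

and likewise with $x$ and $y$ interchanged.

In case (a), these follow from Taylor's theorem, because linear terms vanish on averaging over a ball or its boundary. In particular, both $p$ and $p^*$ equal $(2r)^n(\phi_z/\phi_x)(1+\mathcal O(\chi^2r^2))$, and $\phi_z/\phi_x$ is bounded.

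In case (b), they are immediate if $1\notin S$. Otherwise, the ratio on the left of (4.2) is $1+\bar g(x_1)\bar g(y_1)$, where $\bar g$ is the average of $g$ over the interval of radius $r$, intersected with $[0,1]$. Also,

$$p^*-p=\omega_y(r)\,\bar g(y_1)\big\{\mathcal E(g(X_1)\mid\|X_S-x\|=r)-\bar g(x_1)\big\}.$$

If an interval reaches $0$ or $1$, then $g$ vanishes on it. If it does not, the averages are symmetric and Taylor's theorem applies as before.

*The bias.* Let $e_N(z)$ be the conditional mean of $\psi(k)+\psi(N)-\psi(n_x+1)-\psi(n_y+1)$, minus $\log(\phi_z/\phi_x\phi_y)$. The bias of $\hat I_{\rm P}(S)$ is $\int e_N\phi_z$. Since $|e_N|\le C(\log N+\chi^2)$, the region where $\phi_z<N^{-3/4}$ contributes $\mathcal O(N^{-0.7})$.

Outside that region, (4.3) gives $P(R'>r_0)\le\exp(-cN^{1/5})$ for large $N$. The logarithms of all three ball probabilities are $\mathcal O(\log N)$ for $r\ge r_0$. Using $\mathcal E\log\omega_z(R)=\psi(k)-\psi(N)$ together with (4.1)–(4.3), we obtain

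$$e_N(z)=\tfrac16\Phi(z)\,\mathcal E\big(R^21\{R\le r_0\}\big)+\mathcal O\big(\chi^3\,\mathcal E\{\min(R',r_0)^3\}\big)+\mathcal O(1/N).$$

By (4.3), $\min(R',r_0)\le C(\omega_z(R')/\phi_z)^{1/D}$. Since $\chi r_0=c$, this gives

$$|e_N(z)|\le C\chi^2(N\phi_z)^{-2/D}+C/N.$$

For $D=2$, the bias is therefore $\mathcal O(N^{-0.7})$.

For $D\ge3$, the function $\chi^2\phi_z^{1-2/D}$ is integrable. For almost every $z$, the variable $N\phi_z(z)(2R)^D$ converges in law to a gamma variable of shape $k$, and its moments on $\{R\le r_0\}$ are bounded. By dominated convergence,

$$N^{2/D}\big(\mathcal E\hat I_{\rm P}(S)-I(X_S,Y)\big)\to\frac{\Gamma(k+2/D)}{24\,\Gamma(k)}\int\phi_z^{1-2/D}\Phi.\tag{4.4}$$

*The sign.* Take $S=\{1,\dots,d\}$. In case (a), let $\Sigma_z,\Sigma_x,\Sigma_y$ be the covariance matrices. Then $\nabla^2\phi_z/\phi_z=z^{\rm T}\Sigma_z^{-2}z-\operatorname{tr}\Sigma_z^{-1}$, and similarly for the marginals. Also, $\phi_z^{1-2/D}$ is proportional to the Gaussian density with covariance $D\Sigma_z/(D-2)$. The integral in (4.4) is thus a positive multiple of

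$$\operatorname{tr}\Sigma_z^{-1}-\operatorname{tr}\Sigma_x^{-1}-\operatorname{tr}\Sigma_y^{-1}.$$

The diagonal blocks of $\Sigma_z^{-1}$ are the inverses of the two conditional covariance matrices. This quantity is therefore positive when $X$ and $Y$ are dependent.

In case (b), integration by parts shows that the integral equals

$$\frac2D\int\phi_z^{-1-2/D}|\nabla\phi_z|^2>0.$$

*The fluctuations.* We use a cone argument similar to that of Gao *et al.* (2017). By lemma 2.2(i), inserting a point $(x,y)$ alters at most $k2^D$ radii, and each term of the sum in (2.7) is $\mathcal O(\log N)$.

Consider the observations whose radius is unchanged but whose count $n_x$ increases. Within one orthant at $x$, the $l$th nearest of these already has $n_x\ge l-1$, so its term changes by at most $1/l$. The same applies to $n_y$. Replacing one observation therefore changes $\hat I_{\rm P}(S)$ by $\mathcal O(N^{-1}\log N)$. By McDiarmid's inequality, its fluctuations are $\mathcal O(N^{-1/2}\log N)$ in probability. This is $o(N^{-2/(d+n)})$ because $d+n\ge5$.

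With probability tending to one, the full set thus has $\hat I_{\rm P}\ge I(X,Y)+cN^{-2/(d+n)}$, while each proper subset has $\hat I_{\rm P}\le I(X,Y)+o(N^{-2/(d+n)})$. This completes the proof. ■

## 5. Conclusion

For smooth positive densities on a cube, the boundary bias of the estimator of Evans (2008) is a penalty on dimension. It is strong enough to remove every irrelevant variable, and we have found the exact order of $\log d$ at which it ceases to do so. The estimator of Kraskov *et al.* (2004), although often more accurate, can instead be maximized by keeping every variable.

These results have limits. The penalty comes from the boundary, which is why corollary 3.3 trims unbounded data. The number of relevant variables is fixed and non-zero, and the constants $\kappa$ and $\eta_0$ depend on $L$, $m$ and $n$. For $\eta=1$, nothing is proved about subsets of size greater than $\kappa\log N$, although any size limit that tends to infinity and is $o(\log N)$ works without knowledge of $L$ or $m$. Finally, theorem 4.1 is asymptotic, and higher-order terms may hide the effect at moderate sample sizes.
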